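# On Learning Latent Classifiers Without Learning the Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-instance Partial Label Learning (PLL), the only supervision for $M$ instances is the value of a transition function at their hidden labels. When the transition is unknown, the existing guarantee fits it together with the classifier and pays for the VC dimension of the transition space. We ask how much of this cost is necessary if only the classifier is wanted. We determine the optimal sample complexity for every transition space, up to logarithmic factors and a polynomial in the number of labels, provided the target error is small relative to the frequency of the rarest label. It is the sample size at which the weak labels carry $d$ nats of information about a masked $\epsilon$-fraction of the hidden labels, where $d$ is the dimension of the classifier space and $\epsilon$ is the target error. For an essentially unrestricted transition, the cost grows as the square root of the size of its table. For a monotone transition, it is nearly linear in $M$, although joint empirical risk minimization can need exponentially many samples. The main tool is a reverse hypercontractive inequality for subsampling.

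## 1 Introduction

Suppose a learner receives *bags* $(x_1,\dots,x_M)$ of independent instances with hidden labels $y_i=f(x_i)$. Each bag comes with one weak label $s=\sigma(y_1,\dots,y_M)$. The goal is to recover the classifier $f$. About the *transition* $\sigma$, the learner knows only that it lies in a space $\mathcal G$. Wang, Tsamoura and Roth [19] formulated this problem as a model of neuro-symbolic learning with an unknown symbolic component.

**Example 1 (MONOTONE).** Each instance is an image of a part, which is sound or defective. An inspector accepts or rejects batches of $M$ parts. The inspector's rule is unknown, except that further defects never turn a rejection into an acceptance. We want to recognize defective parts and have no need for the rule.

The learner of [19] performs empirical risk minimization (ERM) over the classifier and the transition jointly. Under an unambiguity condition and a bounded risk assumption with parameter $r$, their Theorem 5 shows that about
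$$\frac{c^{2M-2}}{(r\epsilon)^M}\,(d+d_{\mathcal G}) \tag{1}$$
bags suffice, ignoring logarithms. Here $c$ is the number of labels, and $d$ and $d_{\mathcal G}$ are the dimensions of the classifier and transition spaces. The term $d_{\mathcal G}$ is what one pays to learn $\sigma$. In Example 1 it is exponential in $M$. Indeed, polynomially many fully labeled samples do not suffice to predict a monotone function with constant advantage [7].

This raises two questions: *must we learn the transition in order to learn the classifier?* And if not, *which property of $\mathcal G$ sets the cost?*

**Contributions.**

- We define the *masked information* of a transition space and prove that it characterizes the sample complexity for every $\mathcal G$ (Theorem 1). The upper bound is attained by averaging over transitions, where ERM optimizes over them.
- We show that, for uniform labels, if $m_0$ bags suffice with the transition known, then about $m_0+\sqrt{m_0c^M}$ suffice with it unknown. The square root is necessary in general (Propositions 1 and 2).
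- We show that Example 1 takes about $dM/\epsilon$ bags, and that joint ERM can need $2^{\Omega(M)}$ bags even to choose between two classifiers (Proposition 3).

The results concern sample size only, and we make no claim about running time. Full proofs are in the appendix.

## 2 Preliminaries

Logarithms are natural. We write $H$ for entropy and $I$ for mutual information. The letter $C$ denotes universal constants.

**Classifiers and transitions.** Let $\mathcal Y$ be a set of $c\ge2$ labels and $\mathcal S$ a finite set of at least two weak labels. Let $\mathcal F$ be a space of classifiers $\mathcal X\to\mathcal Y$ with Natarajan dimension at most $d$, where $d\ge1$. We assume the usual measurability conditions. A transition space $\mathcal G$ is a nonempty set of maps $\mathcal Y^M\to\mathcal S$. Its dimension $d_{\mathcal G}$ is the VC dimension of $\{(y,s)\mapsto \mathbb 1\{\sigma(y)\ne s\}:\sigma\in\mathcal G\}$.

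Following [19], a transition is *$M$-unambiguous* if it takes distinct values on the $c$ constant vectors. It is *1-unambiguous* if there is a position at which every change of label changes its value.

**Data.** The learner receives $n$ bags, whose $nM$ instances are i.i.d. The weak labels are generated by some $f\in\mathcal F$ and $\sigma\in\mathcal G$. The *label distribution* $\pi$ is the law of $f(X)$, and we assume $\pi_{\min}=\min_y\pi_y>0$. Bold letters denote arrays with one row per bag, and $\sigma$ acts on each row.

**Risk.** An unknown transition can absorb a renaming of the labels. We therefore use
$$\mathcal R(g)=\min_{\phi}\ \mathbb P\big(\phi(g(X))\ne f(X)\big),$$
where $\phi$ ranges over permutations of $\mathcal Y$.

The bounded risk assumption of [19] removes the permutation. It requires each $g\in\mathcal F$ to be *$r$-bounded*, meaning that $\mathbb P(g(X)=y\mid f(X)=y)\ge r$ for all $y$. Every $\phi\ne\mathrm{id}$ then has error at least $r\pi_{\min}$, so below that level $\mathcal R$ is the ordinary zero-one risk. We do not otherwise use this assumption.

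## 3 Learning Under an Arbitrary Transition Space

### 3.1 Masked Information

To find the relevant quantity, consider a learner that already knows $f$ outside a region of mass $2\eta$, in which two labels $a$ and $b$ are equally likely. It can read all the hidden labels except those that fall in the region. If the labeling of the region has $d$ degrees of freedom, the weak labels must supply about $d$ nats about the unread labels.

**Definition 1 (Masking).** Let $a\ne b$ and $0<\eta\le\pi_{\min}$. Let $\mathbf Y$ be an $m\times M$ array of i.i.d. labels from $\pi$. Its *masked array* $\mathbf Z$ is obtained by independently replacing each entry $y\in\{a,b\}$ by $*$ with probability $\eta/\pi_y$. A *filling* of $\mathbf Z$ replaces each $*$ by $a$ or $b$.

Each entry is masked with probability $2\eta$. Given $\mathbf Z$, the array $\mathbf Y$ is a uniformly random filling.

**Definition 2 (Masked information).** For a prior $\mu$ on $\mathcal G$, draw one $\sigma\sim\mu$ independently of $(\mathbf Y,\mathbf Z)$ and let $\mathbf S=\sigma(\mathbf Y)\in\mathcal S^m$. Define
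$$J_\eta(m)=\min_{a\ne b}\ \min_{\mu}\ I(\mathbf Y;\mathbf S\mid\mathbf Z),\qquad m_{\mathcal G}(d,\epsilon)=\min\{m:J_\epsilon(m)\ge d\},$$
with $\min\emptyset=\infty$.

These quantities depend on $\mathcal G$ and $\pi$, but involve neither the instances nor $\mathcal F$. The information is not conditioned on $\sigma$. It is linear in $m$ when $\sigma$ is known, and can grow faster than linearly otherwise, since each bag helps to interpret the others.

### 3.2 Optimal Sample Complexity

For a prior $\mu$, define the marginal likelihood
$$L_\mu(\mathbf y,\mathbf s)=\mu\{\sigma:\sigma(\mathbf y)=\mathbf s\}.$$
Our learner draws $\mu$ from a distribution $\Lambda$ over priors and returns
$$\hat f\in\arg\max_{g\in\mathcal F}L_\mu\big(g(\mathbf X),\mathbf S\big). \tag{2}$$
Joint ERM accepts any classifier that leaves at least one transition consistent with the data. Rule (2) selects the classifier that leaves the largest mass of them.

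**Theorem 1 (Sample complexity under an unknown transition).** *Let $\mathcal G$ be any transition space, let $0<\epsilon\le\pi_{\min}/8$, and write $m_*=m_{\mathcal G}(d,\epsilon)$.*

*(i) There is a distribution $\Lambda$, depending only on $\mathcal G$ and $n$, with the following property. For every $\mathcal F$, $f\in\mathcal F$, $\sigma\in\mathcal G$, $\delta\in(0,1)$ and instance distribution with label distribution $\pi$, rule (2) has $\mathcal R(\hat f)\le\epsilon$ with probability at least $1-\delta$, provided*
$$n\ \ge\ C\,c^4\,m_*\log^2\frac{cM|\mathcal S|\,m_*}{\delta}.$$

*(ii) Suppose $d\ge17$ and $n<m_*/96$. Then there are a space $\mathcal F$ of dimension $d$ and an instance distribution, under which every $f\in\mathcal F$ has label distribution $\pi$, with the following property. For every learner, some $f\in\mathcal F$ and $\sigma\in\mathcal G$ make its risk exceed $\epsilon$ with probability greater than $1/3$.*

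*Proof sketch.* Part (ii) applies Fano's inequality to the situation described in Section 3.1.

The difficulty in (i) is that $J$ is an average over dependent observations. It could be large because of a rare event, whereas eliminating about $e^d$ classifiers requires exponentially small failure probabilities. We first express $J$ as the expected logarithm of a test statistic (Lemma 2). We then average that statistic over subsamples into which a few fabricated bags are inserted. A reverse hypercontractive inequality (Lemma 3) shows that the resulting test has both error probabilities at most $3e^{-J/O(\log(n|\mathcal S|))}$ (Lemma 4). Finally, a classifier that confuses $a$ with $b$ can be simulated from the masked array alone. The test then shows that it is unlikely to match the likelihood of $f$ (Lemma 5). ∎

**Remark 1.** The learner in (i) does not know $\pi$, $\epsilon$ or $\delta$. The bound in (ii) holds even for improper learners that know the instance distribution.

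**Remark 2.** The classifiers in (ii) are $\tfrac12$-bounded, so the bounded risk assumption does not avoid the lower bound. Their domain has $2d+c$ points. For binary labels, (ii) therefore applies to *every* $\mathcal F$ of VC dimension at least $2d+2$.

## 4 The Cost of Not Knowing the Transition

We now estimate $m_{\mathcal G}=m_{\mathcal G}(d,\epsilon)$, assuming $d\ge17$ and $\epsilon\le\pi_{\min}/8$.

### 4.1 A Square-Root Law

**Definition 3 (Instability).** Let $Y,Y'$ be independent fillings of one bag masked at rate $\eta$. Define
$$\nu_\eta=\min_{a\ne b}\ \min_{\sigma\in\mathcal G}\ \mathbb P\big(\sigma(Y)\ne\sigma(Y')\big),\qquad m_0=d/\nu_\epsilon .$$

Up to a logarithm, $m_0$ is the cost of the hardest transition in $\mathcal G$ when that transition is known (Appendix C). If every transition is 1-unambiguous, then $\nu_\eta\ge\eta$.

**Proposition 1 (General upper bounds).** *Let $\mathcal G$ be any transition space.*

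*(i) We have $m_{\mathcal G}\le m$ whenever $m\,\nu_{\pi_{\min}}\ge 2\pi_{\min}d/\epsilon+d_{\mathcal G}\log(m|\mathcal S|+1)$.*

*(ii) If $\pi$ is uniform, then $m_{\mathcal G}\le C\big(m_0+\sqrt{m_0\,c^M}\big)$.*

In (i), unlike in (1), no power of $1/\epsilon$ multiplies $d_{\mathcal G}$. In (ii), $d_{\mathcal G}$ is absent. The next result shows that (ii) is nearly tight, even for transitions that give the fast rate of [19] when they are known.

**Proposition 2 (Unrestricted transitions).** *Let $\pi$ be uniform, $M\ge3$ and $\mathcal Y=\mathcal S=\mathbb Z_c$. Let $\mathcal G$ consist of all transitions that are both 1- and $M$-unambiguous. Then*
$$\max\left\{\frac d{2\epsilon},\ \sqrt{\frac{d\,c^{M-3}}{\epsilon M\log c}}\right\}\ \le\ m_{\mathcal G}\ \le\ C\left(\frac d\epsilon+\sqrt{\frac{d\,c^M}\epsilon}\right).$$

For fixed $d$, $\epsilon$ and $c$, the classifier is thus learned after seeing an exponentially small fraction of the table of $\sigma$.

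### 4.2 Monotone Transitions and the Failure of ERM

**Proposition 3 (Monotone transitions).** *Let $\mathcal Y=\mathcal S=\{0,1\}$ and let $\pi$ be uniform. Let $\mathcal G$ consist of all monotone $\sigma$ with $\frac14\le\mathbb E\,\sigma(Y)\le\frac34$.*

*(i) Each $\sigma\in\mathcal G$ has $m_{\{\sigma\}}\le\lceil 2d/\epsilon\rceil$, whereas*
$$\frac{dM}{C\epsilon\log^2(dM/\epsilon)}\ \le\ m_{\mathcal G}\ \le\ \left\lceil\frac{4dM}{\epsilon}\right\rceil .$$

*(ii) There is a problem with two $\frac12$-bounded classifiers in which, for every $\sigma\in\mathcal G$ and $n\le\frac14(4/3)^{M/2}$, the following holds with probability at least $3/4$. A classifier of risk $1/2$, paired with some transition in $\mathcal G$, fits all $n$ weak labels.*

**Remark.** Up to logarithms, not knowing a monotone transition costs a factor of $M$ in the worst case. By Theorem 1, rule (2) solves the problem in (ii) with $O(M\log^2M)$ bags. Thus the exponential cost in (1) reflects a real limitation of joint ERM, which another learner avoids.

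## 5 Related Work

**Multi-instance and neuro-symbolic learning.** The closest result is Theorem 5 of [19]. It is an upper bound that holds uniformly over label distributions. Our bounds are two-sided and apply to each label distribution with $\pi_{\min}\ge8\epsilon$. Bortolotti et al. [8] give conditions under which concepts and a learned inference layer are identifiable at the population level. The guarantees in [6, 12, 16, 18] assume a given bag function or knowledge base. We know of no earlier characterization of sample complexity for general transition spaces.

**Selection with an unknown link.** Beretta, Harms and Koch [4] show that selecting the $k$ relevant variables of an unknown junta has sample complexity growing as $\sqrt{2^k}$. Their collision phenomenon is the closest precedent for Section 4.1. Mutual information conditioned on a revealed part of the input is known to govern group testing and sparse support recovery [1, 3]. Our upper bound must also handle the dependence created by a transition too complex to estimate.

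**Techniques.** Averaging out a nuisance parameter is classical [5]. Our construction of $\Lambda$ follows the competitive minimax idea of [10]. Lemma 2 is a finite form of the duality for growth-optimal e-variables [11]. Lemma 3 is modeled on reverse hypercontractivity for resampling [14], whose use in information theory was developed in [13]. Resampling a labeled bag requires knowing $\sigma$, so we need a different operator. The lower bound in Proposition 3 adapts the random monotone formulas of Blum, Burch and Langford [7].

## 6 Conclusions

The cost of learning a latent classifier under an unknown transition is set by the masked information of the transition space. It can be far below the cost of learning the transition, and attaining it can require departing from joint ERM. We leave open the removal of the factor $c^4\log^2(\cdot)$, the case of labels rarer than the target error, and the question of when rule (2) can be computed efficiently.

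# Appendix

Appendix A lists the standard facts we use. Appendix B proves Theorem 1, and Appendix C proves Propositions 1–3.

## A Preliminaries

**(F1) Chain rule.** If $U_1,\dots,U_k$ are conditionally independent given $W$, then
$$\sum_j I(U_j;S\mid W)\le I(U;S\mid W)\le\sum_j I(U_j;S\mid W,U_{-j}).$$

**(F2) Minimax.** Let $\mathcal V\subseteq\mathbb R^{\mathcal G}$. Suppose that for every prior $\mu$, some $v\in\mathcal V$ has $\langle\mu,v\rangle\ge\alpha$. Then for every $\alpha'<\alpha$, some finite convex combination of elements of $\mathcal V$ has all coordinates above $\alpha'$. Since $\mathcal G$ is finite, this follows by separating the convex hull from an open orthant. The same holds with all inequalities reversed.

**(F3) Natarajan's lemma** [17]. The space $\mathcal F$ induces at most $(Nc^2)^d$ labelings of $N$ points.

**(F4) Relative deviations** [2]. Suppose a family of sets has at most $K$ traces on any $2N$ points. Given $N$ i.i.d. points, the probability that some member has measure above $\epsilon$ and empirical measure at most $\epsilon/2$ is at most $4Ke^{-\epsilon N/16}$.

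**(F5) Fano's inequalities.** If $U,U'$ take values in a set of size $K$ and differ with probability $p$, then $H(U\mid U')\le H(\mathrm{Ber}(p))+p\log K$.

If $V$ is uniform on $\{0,1\}^d$ and $\hat V$ is within Hamming distance $d/4$ of $V$ with probability at least $2/3$, then $I(V;\hat V)\ge d/12-\log2$. This uses the bound $e^{-d/8}$ on the measure of a ball of radius $d/4$.

## B Proofs for Section 3

### B.1 Properties of Masked Information

Since $\mathbf S$ and $\mathbf Z$ are independent given $\mathbf Y$,
$$I(\mathbf Y;\mathbf S\mid\mathbf Z)=H(\mathbf S\mid\mathbf Z)-H(\mathbf S\mid\mathbf Y). \tag{3}$$

**Lemma 1.** *The function $J_\eta(m)$ is nondecreasing in $m$ and $\eta$, and is at most $2\eta mM$. For positive integers $m,m',k$,*
$$J_\eta(m+m')\ge J_\eta(m)+J_\eta(m'),\qquad J_\eta(m)\le k\,J_{\eta/k}(m).$$

*Proof.* It suffices to argue for fixed $a,b,\mu$. The upper bound holds because $H(\mathbf Y\mid\mathbf Z)=2\eta mM\log2$. A mask of higher rate can be generated from one of lower rate, so (3) gives monotonicity in $\eta$.

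For superadditivity, apply the left inequality of (F1) to two blocks of bags. In each term, discard the weak labels of the other block, whose masked array is then irrelevant. Monotonicity in $m$ follows.

For the last inequality, give each $*$ an independent uniform color in $\{1,\dots,k\}$. Let $W$ be the colored array and $U_j$ the labels under color $j$. Then $I(\mathbf Y;\mathbf S\mid\mathbf Z)=I(U;\mathbf S\mid W)$.

The pair $(W,U_{-j})$ consists of an array $\mathbf Z^j$ masked at rate $\eta/k$, together with the locations of the other colors. Given $\mathbf Z^j$, these locations are independent of $(\mathbf Y,\mathbf S)$. Hence $I(U_j;\mathbf S\mid W,U_{-j})=I(\mathbf Y;\mathbf S\mid\mathbf Z^j)$. Now apply the right inequality of (F1). ∎

### B.2 The Lower Bound

*Proof of Theorem 1(ii).* Let $\eta=4\epsilon\le\pi_{\min}/2$. Since $96n<m_*$, Lemma 1 gives
$$J_\eta(n)\le4J_\epsilon(n)\le J_\epsilon(96n)/24<d/24 .$$
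Fix $a,b,\mu$ attaining $J_\eta(n)$.

The domain has a point $u_y$ for each label $y$, with mass $\pi_y-\eta\mathbb 1\{y\in\{a,b\}\}$. It also has points $x_{i,t}$ for $1\le i\le d$ and $t\in\{0,1\}$, each with mass $\eta/d$. For $v\in\{0,1\}^d$, set $f_v(u_y)=y$, and set $f_v(x_{i,t})=a$ if $t=v_i$ and $f_v(x_{i,t})=b$ otherwise. These classifiers form a space of dimension $d$. Each has label distribution $\pi$ and is $\frac12$-bounded for every target in the space.

Draw a uniform $V$ and an independent $\sigma\sim\mu$. Let $\mathbf Y=f_V(\mathbf X)$. Obtain $\mathbf Z$ from $\mathbf X$ by mapping $u_y$ to $y$ and every $x_{i,t}$ to $*$. Then $(\mathbf Y,\mathbf Z,\mathbf S)$ has the law in Definition 2. As $\mathbf X$ is independent of $V$,
$$I(V;\mathbf X,\mathbf S)=H(\mathbf S\mid\mathbf X)-H(\mathbf S\mid\mathbf X,V)\le H(\mathbf S\mid\mathbf Z)-H(\mathbf S\mid\mathbf Y)<d/24 .$$

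Given a learner's output $g$, set $\hat V_i=0$ if $g(x_{i,0})=g(u_a)$, and $\hat V_i=1$ otherwise. Suppose a permutation $\phi$ witnesses $\mathcal R(g)\le\epsilon$. The point $u_a$ has mass above $\epsilon$, so $\phi(g(u_a))=a$. Each index with $\hat V_i\ne V_i$ therefore gives an error of $\phi\circ g$ at $x_{i,0}$. There are at most $\epsilon d/\eta=d/4$ such indices.

If the learner succeeded with probability at least $2/3$ for all $v$ and $\sigma$, then (F5) would give $I(V;\mathbf X,\mathbf S)\ge d/12-\log2\ge d/24$. This is a contradiction. ∎

### B.3 From Information to a Test

Fix $a,b,\eta$. An *e-variable* on $m$ bags is a function $\psi(\mathbf y,\mathbf z,\mathbf s)\ge0$ whose average over the fillings $\mathbf y$ of $\mathbf z$ is at most 1, for every $\mathbf z$ and $\mathbf s$. We write $\mathbb E_\sigma$ and $\mathbb P_\sigma$ when $\mathbf S=\sigma(\mathbf Y)$.

**Lemma 2 (Duality).**

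*(i) If an e-variable has $\mathbb E_\sigma\log\psi\ge t$ for all $\sigma\in\mathcal G$, then $I(\mathbf Y;\mathbf S\mid\mathbf Z)\ge t$ under every prior.*

*(ii) For every $m\ge0$, some positive e-variable $\psi_m$ has $\mathbb E_\sigma\log\psi_m\ge J_\eta(m)-1$ for all $\sigma\in\mathcal G$.*

*Proof.* (i) The function $\mathbf y\mapsto\mathbb P(\mathbf y\mid\mathbf z)\,\psi(\mathbf y,\mathbf z,\mathbf s)$ has total mass at most 1. Apply Gibbs' inequality to it and the posterior $\mathbb P_\mu(\cdot\mid\mathbf z,\mathbf s)$.

(ii) Take $\psi_0=1$. For $m\ge1$ and each prior $\mu$, let
$$\psi^\mu=\frac12+\frac12\,\frac{\mathbb P_\mu(\mathbf y\mid\mathbf z,\mathbf s)}{\mathbb P(\mathbf y\mid\mathbf z)},$$
taking the ratio to be 1 when $\mathbb P_\mu(\mathbf z,\mathbf s)=0$. This is a positive e-variable, and $\mathbb E_{\sigma\sim\mu}\mathbb E_\sigma\log\psi^\mu\ge J_\eta(m)-\log2$.

By (F2), there are convex weights $w_i$ and priors $\mu_i$ with $\sum_iw_i\mathbb E_\sigma\log\psi^{\mu_i}\ge J_\eta(m)-1$ for all $\sigma$. Take $\psi_m=\sum_iw_i\psi^{\mu_i}$ and use concavity of the logarithm. ∎

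The next lemma turns an expected logarithm into a lower tail bound. Let $W$ be a random element of a finite set $\mathcal W$. Let $\xi$ equal a blank symbol $\bot$ with probability $1/2$, and otherwise have the law of $W$. For $0<\beta\le1/2$ and a function $h$ on $\mathcal W\cup\{\bot\}$, define
$$Th(w)=\tfrac12h(w)+\tfrac12h(\bot)+\beta\,\mathbb Eh(W).$$

**Lemma 3 (Reverse hypercontractivity for subsampling).** *Let $\lambda=1/(60\log(1/\beta))$. For i.i.d. copies $W_j$ and $\xi_j$, every positive function $h$ on $(\mathcal W\cup\{\bot\})^n$ satisfies*
$$\mathbb E\big[(T^{\otimes n}h)(W_1,\dots,W_n)^{-\lambda}\big]\le\exp\big(\lambda n\beta-\lambda\,\mathbb E\log h(\xi_1,\dots,\xi_n)\big).$$

*Proof. One coordinate.* By scaling, assume $h(\bot)=1$. Put $u=\log h(W)$, so that $\mathbb E\log h(\xi)=\mathbb Eu/2$. If $\mathbb Ee^u\ge\beta^{-2}$, then
$$Th\ge\beta\,\mathbb Ee^u\ge(\mathbb Ee^u)^{1/2}\ge e^{\mathbb Eu/2}$$
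everywhere, and the claim follows.

Suppose instead that $\mathbb Ee^u<\beta^{-2}$. Set
$$v=\log\frac{1+e^u}2,\qquad\gamma=v-\frac u2=\log\cosh\frac u2,\qquad u_0=6\log\frac1\beta .$$
Then $Th(W)\ge e^v$, $u_0>1$ and $\lambda=1/(10u_0)$. For $|u|\le1$ we have $\gamma\ge\log(1+u^2/8)\ge u^2/9$. By convexity, $\gamma\ge\min(u^2,|u|)/9$ for all $u$. There are two cases.

- If $u\le u_0$, then $|v|\le\min(|u|,u_0)$. Hence $v^2\le u_0\min(u^2,|u|)$, and so $\lambda v^2\le\gamma$.
- If $u>u_0$, then $\lambda v^2\le u^2/8\le e^{u/2}\le\beta^3e^u$.

Thus $\mathbb E[\lambda v^2-\gamma]\le\beta^3\,\mathbb Ee^u\le\beta$. Since $\lambda v\ge-1$, and $e^{-x}\le1-x+x^2$ for $x\ge-1$,
$$\mathbb Ee^{-\lambda v}\le1-\tfrac\lambda2\mathbb Eu+\lambda\,\mathbb E[\lambda v^2-\gamma]\le\exp\big(\lambda\beta-\tfrac\lambda2\mathbb Eu\big).$$

*Induction.* Write $W'=(W_2,\dots,W_n)$ and $g(x,w')=(T^{\otimes(n-1)}h(x,\cdot))(w')$. The one-coordinate case, followed by Hölder's inequality, bounds the left side of the lemma by
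$$e^{\lambda\beta}\,\mathbb E\prod_x g(x,W')^{-\lambda\mathbb P(\xi=x)}\le e^{\lambda\beta}\prod_x\big(\mathbb E\,g(x,W')^{-\lambda}\big)^{\mathbb P(\xi=x)}.$$
Apply the induction hypothesis to each factor. ∎

For the rest of Appendix B, let $n\ge2$ and put
$$N=nM,\qquad J=J_\eta(\lfloor n/2\rfloor),\qquad\zeta=3\exp\left(-\frac{J}{240\log(n|\mathcal S|)}\right).$$
Lemma 1 gives $J\le\eta N$.

**Lemma 4 (A test with two small errors).** *There is a set $A$ of triples $(\mathbf y,\mathbf z,\mathbf s)$ on $n$ bags such that:*

*(i) for every $\mathbf z$ and $\mathbf s$, at most a fraction $\zeta$ of the fillings $\mathbf y$ have $(\mathbf y,\mathbf z,\mathbf s)\in A$;*

*(ii) for every $\sigma\in\mathcal G$, $\mathbb P_\sigma((\mathbf Y,\mathbf Z,\mathbf S)\notin A)\le\zeta$.*

*Proof.* A *record* $\omega=(y,z,s)$ is one row of such a triple. For a sequence of $n$ records and blanks, let $h$ be $\psi_k$ applied to its $k$ records. A *fabricated record* $\Omega$ consists of a fresh pair $(Y,Z)$ from Definition 1 and an independent uniform element of $\mathcal S$. Obtain $\Psi$ from $h$ by applying, in each coordinate, the operator
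$$h\ \longmapsto\ \Big(\omega\mapsto\tfrac12h(\omega)+\tfrac12h(\bot)+\tfrac1n\mathbb Eh(\Omega)\Big).$$
This function does not depend on $\sigma$. Let $A=\{\Psi\ge e^{J/4}\}$.

(i) Expand $\Psi$ according to which records are kept, blanked or fabricated. The weights sum to $(1+1/n)^n\le e$. In each term, condition on the masked rows and weak labels of the fabricated records. Averaging over the fillings of the kept and fabricated records then gives at most 1, because $\psi_k$ is an e-variable. So $\Psi$ has average at most $e$ over fillings. Markov's inequality bounds the fraction by $e^{1-J/4}\le\zeta$.

(ii) Fix $\sigma$. Identify $w=(y,z)$ with the record $(y,z,\sigma(y))$, and let $h_\sigma$ be the resulting restriction of $h$. Given its pair $(Y,Z)$, a fabricated record has the correct weak label with probability $1/|\mathcal S|$. Dropping the other, nonnegative, terms gives $\Psi\ge T^{\otimes n}h_\sigma$ with $\beta=1/(n|\mathcal S|)$.

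With $K\sim\mathrm{Bin}(n,\frac12)$, Lemmas 1 and 2 give
$$\mathbb E\log h_\sigma(\xi_1,\dots,\xi_n)\ge\mathbb EJ_\eta(K)-1\ge J/2-1.$$
By Markov's inequality and Lemma 3,
$$\mathbb P_\sigma(\Psi<e^{J/4})\le e^{\lambda J/4}\,e^{\lambda(2-J/2)}\le\zeta.\qquad∎$$

### B.4 From a Test to a Learner

The *joint type* of two $n\times M$ label arrays is the table $\tau$ in which $\tau(y,y')$ counts the positions carrying $y$ in the first array and $y'$ in the second. There are at most $\Gamma=(N+1)^{c^2}$ joint types. Call $\tau$ *confusing* if $\tau(a,\ell)\ge2\eta N$ and $\tau(b,\ell)\ge2\eta N$ for some $a\ne b$ and some $\ell$.

For $(\mathbf Y,\mathbf Y')$ uniform among the pairs of joint type $\tau$, define
$$q_\tau(\sigma,\mu)=\mathbb P\big(L_\mu(\mathbf Y',\sigma(\mathbf Y))\ge L_\mu(\mathbf Y,\sigma(\mathbf Y))\big),\qquad\kappa_\tau=e^{-N}+\sup_\mu\mathbb E_{\sigma\sim\mu}\,q_\tau(\sigma,\mu).$$
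Neither quantity depends on $\pi$ or $\eta$. Let $p(\tau)$ be the probability that $N$ i.i.d. labels from $\pi$ have the counts given by the row sums of $\tau$.

**Lemma 5.** *Every confusing type satisfies $p(\tau)\,\kappa_\tau\le3\zeta$.*

*Proof.* Fix $a,b,\ell$ witnessing that $\tau$ is confusing, and fix a prior $\mu$. Draw $(\mathbf Y,\mathbf Z,\mathbf S)$ on $n$ bags as in Definition 2. Let $A$ be given by Lemma 4.

*Arrays generated from the mask rarely win.* Let $\mathbf Y'$ be any label array generated from $\mathbf Z$ and independent randomness. Since $\mathbb P(\mathbf S=\mathbf s\mid\mathbf Y,\mathbf Z,\mathbf Y')=L_\mu(\mathbf Y,\mathbf s)$,
$$\begin{aligned}
&\mathbb P\big(L_\mu(\mathbf Y',\mathbf S)\ge L_\mu(\mathbf Y,\mathbf S),\ (\mathbf Y,\mathbf Z,\mathbf S)\in A\big)\\
&\qquad\le\sum_{\mathbf s}\mathbb E\big[L_\mu(\mathbf Y',\mathbf s)\,\mathbb 1_A(\mathbf Y,\mathbf Z,\mathbf s)\big]\le\zeta\,\mathbb E\sum_{\mathbf s}L_\mu(\mathbf Y',\mathbf s)=\zeta .
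\end{aligned}$$
The second inequality holds because $\mathbf Y$ is a uniform filling given $(\mathbf Z,\mathbf Y')$. Together with Lemma 4(ii), this gives
$$\mathbb P\big(L_\mu(\mathbf Y',\mathbf S)\ge L_\mu(\mathbf Y,\mathbf S)\big)\le2\zeta. \tag{4}$$

*Generating type $\tau$ from the mask.* For $y\in\{a,b\}$, let $k_y$ be the sum of row $y$ of $\tau$ minus the number of visible $y$'s in $\mathbf Z$. Form $\tau'$ from $\tau$ by subtracting $k_a$ from entry $(a,\ell)$ and $k_b$ from entry $(b,\ell)$.

Let $\mathbf Y'$ equal $\ell$ at every masked position. On the visible positions, choose it uniformly subject to having joint type $\tau'$ with $\mathbf Z$. If this is impossible, choose it arbitrarily. This procedure uses only $\mathbf Z$.

Let $O$ be the event that the label counts of $\mathbf Y$ equal the row sums of $\tau$, and that at most $2\eta N$ copies of each of $a$ and $b$ are masked. On $O$, the number $k_y$ is exactly the number of masked $y$'s. So $\tau'$ is nonnegative, the procedure succeeds, and $(\mathbf Y,\mathbf Y')$ has joint type $\tau$.

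The conditional law of this pair given $O$ is invariant under permutations of the $N$ positions. It is therefore uniform on that type, and it is independent of $\sigma$. By (4),
$$\mathbb P(O)\,\mathbb E_{\sigma\sim\mu}q_\tau(\sigma,\mu)\le2\zeta .$$

Each of the two masked counts is $\mathrm{Bin}(N,\eta)$, so the Chernoff bound gives $\mathbb P(O)\ge p(\tau)-2e^{-\eta N/3}$. Taking the supremum over $\mu$ and using $J\le\eta N$,
$$p(\tau)\kappa_\tau\le2\zeta+2e^{-\eta N/3}+e^{-N}\le3\zeta.\qquad∎$$

*Proof of Theorem 1(i).*

*Choice of $\Lambda$.* For each $\mu$, the function $\sigma\mapsto\sum_\tau q_\tau(\sigma,\mu)/\kappa_\tau$, summed over all joint types, has $\mu$-average at most $\Gamma$. By (F2), there is a finitely supported $\Lambda$ such that
$$\mathbb E_{\mu\sim\Lambda}\,q_\tau(\sigma,\mu)\le2\Gamma\kappa_\tau\quad\text{for all }\sigma\in\mathcal G\text{ and all }\tau. \tag{5}$$
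It depends only on $\mathcal G$ and $n$.

*Size of $J$.* Take $\eta=\epsilon/(4c^2)$. Lemma 1 gives
$$J\ge\left\lfloor\frac n{2m_*}\right\rfloor\frac d{4c^2}\ge\frac{nd}{16c^2m_*}.$$
For any prescribed universal $C'$, choosing $C$ large enough in the theorem therefore ensures
$$J\ge C'\log(n|\mathcal S|)\,\big((d+c^2)\log(Nc)+\log(1/\delta)\big). \tag{6}$$

*Eliminating confusing classifiers.* Generate the sample by drawing $N$ i.i.d. instances and then placing them in the $N$ positions by a uniform permutation. Condition on the instances before the permutation. Except with probability $\delta/3$, their true label counts form a vector of probability at least $\delta/(3\Gamma)$. Assume this holds.

By (F3), $\mathcal F$ labels these instances in at most $(Nc^2)^d$ ways. For each labeling $g$, the pair $(f(\mathbf X),g(\mathbf X))$ is uniform on a fixed joint type $\tau$ with $p(\tau)\ge\delta/(3\Gamma)$. By (5), Lemma 5 and (6), the probability that some labeling of confusing type has likelihood at least that of $f$ is at most
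$$(Nc^2)^d\cdot2\Gamma\cdot\frac{9\Gamma\zeta}{\delta}\le\frac\delta3 .$$
Outside these events, the joint type of $f$ and $\hat f$ is not confusing.

*Bounding the risk.* Let $\phi(\ell)$ be a most frequent true label among the positions where $\hat f$ predicts $\ell$. Every other entry of column $\ell$ is below $2\eta N$. Hence $\phi\circ\hat f$ has empirical error at most $2c^2\eta=\epsilon/2$.

Consider the error sets of $\phi\circ g$, over all $g\in\mathcal F$ and all maps $\phi:\mathcal Y\to\mathcal Y$. They have at most $c^c(2Nc^2)^d$ traces on $2N$ points. Since $\epsilon N\ge J$, (F4) and (6) show that $\phi\circ\hat f$ has true error at most $\epsilon$, outside a further event of probability $\delta/3$.

Finally, $\epsilon<\pi_{\min}$ forces $\phi$ to be surjective, so it is a permutation. ∎

## C Proofs for Section 4

**Known transitions.** Fix $\sigma,a,b$ and let $\nu=\mathbb P(\sigma(Y)\ne\sigma(Y'))$. Then $I(\mathbf Y;\mathbf S\mid\mathbf Z)=mH(\sigma(Y)\mid Z)$, and
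$$\nu\le H(\sigma(Y)\mid Z)\le H(\sigma(Y)\mid\sigma(Y'))\le\nu\log(e|\mathcal S|/\nu). \tag{7}$$
These steps use, in order, $-\log p\ge1-p$, the independence of $Y$ and $Y'$ given $Z$, and (F5). Thus $\max_\sigma m_{\{\sigma\}}$ lies between $m_0/\log(e|\mathcal S|/\nu_\epsilon)$ and $\lceil m_0\rceil$.

If $\sigma$ is 1-unambiguous, its distinguished position is masked with probability $2\eta$. Given $Y'$ and the other entries of $Y$, at most one of the two labels at that position gives $\sigma(Y)=\sigma(Y')$. Hence $\nu\ge\eta$.

### C.1 Proofs for Section 4.1

*Proof of Proposition 1.* (i) Mask at rate $\pi_{\min}$. For every prior, (7) gives
$$H(\mathbf S\mid\mathbf Z)\ge H(\mathbf S\mid\mathbf Z,\sigma)\ge m\nu_{\pi_{\min}}.$$
Sauer's lemma, applied to the $m|\mathcal S|$ pairs $(Y_j,s)$, gives $H(\mathbf S\mid\mathbf Y)\le d_{\mathcal G}\log(m|\mathcal S|+1)$. By (3), $J_{\pi_{\min}}(m)\ge2\pi_{\min}d/\epsilon$. Lemma 1 with $k=\lceil\pi_{\min}/\epsilon\rceil$ now yields $J_\epsilon(m)\ge d$.

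(ii) Fix $a,b$ and take $2m$ bags. For $j>m$, call a filling $y$ of $z_j$ *excluded* if some $i\le m$ has $y_i=y$ and $s_i\ne s_j$. Let $\alpha_j$ be the fraction of excluded fillings, and define
$$\psi=\prod_{j>m}\frac{\mathbb 1\{y_j\text{ is not excluded}\}}{1-\alpha_j},$$
with $0/0=0$. Averaging over the last $m$ rows shows that $\psi$ is an e-variable.

Under any $\sigma$, the true filling is never excluded, so $\log\psi\ge\sum_j\alpha_j$. A given label vector occurs among the first $m$ rows with probability
$$p=1-(1-c^{-M})^m\ge\tfrac12\min(1,mc^{-M}).$$
Hence $\mathbb E_\sigma\alpha_j\ge p\nu_\epsilon$, and Lemma 2(i) gives $J_\epsilon(2m)\ge mp\nu_\epsilon$. This is at least $d$ once $m\ge2m_0+\sqrt{2m_0c^M}$. ∎

*Proof of Proposition 2.* The upper bound follows from Proposition 1(ii) and $\nu_\epsilon\ge\epsilon$. The point prior on $\sigma(y)=y_1$ gives $J_\epsilon(m)\le2\epsilon m$, which proves the first lower bound.

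For the second, call $(y_2,\dots,y_M)$ the *tail* of $y$. Let $\sigma(y)=y_1+R(y_2,\dots,y_M)$, where $R$ is zero on constant tails and takes independent uniform values elsewhere. Every such $\sigma$ lies in $\mathcal G$.

Let $P$ consist of the labels, masks and weak labels of the first $m-1$ bags. It is independent of the last pair of rows $(Y_m,Z_m)$. By (F1) and symmetry,
$$J_\epsilon(m)\le m\,I(Y_m;S_m\mid Z_m,P).$$

A row $Z_m$ with no mask contributes zero. For the other rows, bound the information by the expected divergence of $\mathbb P(S_m=\cdot\mid Y_m,P)$ from the uniform law. This divergence is at most $\log c$, and it vanishes unless the tail of $Y_m$ is constant or has appeared earlier. That event has probability at most $(m-1+c)c^{1-M}\le mc^{2-M}$.

Given $Y_m$, the row contains a mask with probability at most $c\epsilon M$. Therefore $J_\epsilon(m)\le\epsilon Mm^2c^{3-M}\log c$. ∎

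### C.2 Proofs for Section 4.2

Here each entry is masked with probability $2\epsilon$, independently of its label. We write $|y|$ for the number of ones in $y$.

*Proof of Proposition 3(i).*

*Known transition.* For the space $\{\sigma\}$, we have $J_{1/2}(m)=mH(\sigma(Y))\ge m/2$. Lemma 1 with $k=\lceil1/(2\epsilon)\rceil$ gives $J_\epsilon(m)\ge\epsilon m/2$.

*Upper bound.* Let $\theta=3/(8M)$ and consider the e-variable
$$\psi=\prod_{(j,i)\text{ masked}}\big(1+\theta(2s_j-1)(2y_{ji}-1)\big).$$
For monotone $\sigma$, the sum $\sum_i\mathbb E[(2\sigma(Y)-1)(2Y_i-1)]$ over the positions of one bag is the total influence of $\sigma$. By the Poincaré inequality [15, Chapter 2], it is at least $\mathrm{Var}(2\sigma(Y)-1)\ge3/4$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\mathbb E_\sigma\log\psi\ge2\epsilon m\big(\tfrac34\theta-M\theta^2\big)\ge\frac{\epsilon m}{4M}.$$
Now apply Lemma 2(i).

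*Lower bound.* We show that
$$J_\epsilon(m)\le2+C\epsilon m\log^2(2m)/M. \tag{8}$$
Evaluating (8) at $m=m_{\mathcal G}\le5dM/\epsilon$ then proves the claim.

Let $w=\lceil3\log_2m\rceil+w_0$, for a large universal integer $w_0$. If $w>\sqrt M$, the transition $\sigma(y)=y_1$ already gives (8). So assume $w\le\sqrt M$. For $B\sim\mathrm{Bin}(M,p)$, the inequality $x\le e^{x-1}$ and Hoeffding's lemma give
$$\mathbb E\big(B/(pM)\big)^w\le e^{1/(8p^2)}. \tag{9}$$

*Step 1: a random monotone transition.* For each tuple $t\in\{1,\dots,M\}^w$, draw an independent Poisson variable $U_t$ of mean $0.8(2/M)^w$. Say that $y$ *satisfies* $t$ if $y_{t_1}=\dots=y_{t_w}=1$. The sum of $U_t$ over the tuples satisfied by $y$ is Poisson with mean
$$\rho(y)=0.8\,(2|y|/M)^w.$$
Let $\sigma(y)=1$ if this sum is positive, and $\sigma(y)=0$ otherwise. This function is monotone.

*Step 2: decoupling the bags.* Define $\mathbf S'$ in the same way as $\sigma(\mathbf Y)$, except that whenever $k\ge2$ bags satisfy a tuple $t$, each of them uses a fresh copy of $U_t$. The triples $(Y_j,Z_j,S'_j)$ are then i.i.d.

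Each such tuple involves $k+1\le3\binom k2$ Poisson variables, and $\mathbf S'=\sigma(\mathbf Y)$ if all these variables vanish. Two bags satisfy $B^w$ common tuples, where $B\sim\mathrm{Bin}(M,\frac14)$. By (9),
$$\mathbb P\big(\mathbf S'\ne\sigma(\mathbf Y)\big)\le3\tbinom m2\cdot0.8\,e^2\,2^{-w}=O(m^22^{-w}). \tag{10}$$

*Step 3: enforcing balance.* The fraction of inputs on which $\sigma$ vanishes has mean $\mathbb Ee^{-\rho(Y)}$. By Jensen's inequality and (9), this is at least $\exp(-0.8\sqrt e)>0.26$. Since $\mathbb P(|Y|\ge M/2)\ge\frac12$, it is at most $(1+e^{-0.8})/2<0.73$.

The coupling (10) for two bags shows that this fraction has variance $O(2^{-w})$. By Chebyshev's inequality, $\mathbb P(\sigma\notin\mathcal G)=O(2^{-w})$. On that event, replace $\sigma$ by $y\mapsto y_1$. This defines a prior on $\mathcal G$.

For large $w_0$, its weak labels satisfy $\mathbb P(\mathbf S\ne\mathbf S')\le1/m$. Then (F5) gives $H(\mathbf S\mid\mathbf S')\le2$, so
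$$J_\epsilon(m)\le2+I(\mathbf Y;\mathbf S'\mid\mathbf Z)=2+m\,I(Y_1;S'_1\mid Z_1).$$

*Step 4: the information in one bag.* The label $S'_1$ is a function of a Poisson variable of mean $\rho(Y_1)$. Comparing its law with the Poisson law of mean $\mathbb E[\rho\mid Z_1]$ gives
$$I(Y_1;S_1'\mid Z_1)\le\mathbb E\,\mathrm{Ent}(\rho\mid Z_1),\qquad\text{where }\mathrm{Ent}(\rho)=\mathbb E[\rho\log\rho]-\mathbb E\rho\,\log\mathbb E\rho .$$
On a product space, $\mathrm{Ent}$ is at most the sum of the expected one-coordinate entropies [9, Theorem 4.10]. Also, $\mathrm{Ent}(\rho)\le\mathrm{Var}(\rho)/\mathbb E\rho$.

With the other coordinates fixed, a masked coordinate gives $\rho$ the two values $\rho_1=0.8x^w$ and $\rho_0=0.8(x-2/M)^w$. Here $x$ has the law of $2(1+\mathrm{Bin}(M-1,\frac12))/M$. The entropy in that coordinate is at most
$$\frac{(\rho_1-\rho_0)^2}{2\rho_1}\le\frac{2w^2x^{w-2}}{M^2}.$$
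As in (9), $\mathbb Ex^{w-2}\le\exp(w/M+w^2/(2M))\le e^{3/2}$. Summing over the $M$ coordinates, each masked with probability $2\epsilon$, gives $I(Y_1;S_1'\mid Z_1)=O(\epsilon w^2/M)$. This proves (8). ∎

*Proof of Proposition 3(ii).* Let the instances be uniform on $\{0,1\}^2$. Let the target $f$ be the first coordinate and let $g$ be the second. Both are $\frac12$-bounded, and $\mathcal R(g)=\frac12$.

The rows of $g(\mathbf X)$ are independent uniform points of $\{0,1\}^M$. The probability that two of them are comparable is at most $n(n-1)(3/4)^M$. Their upward closure and their downward closure each have expected measure at most $n(3/4)^M$. By Markov's inequality, except with probability $4n^2(3/4)^M\le\frac14$, the rows are pairwise incomparable and both closures have measure at most $\frac12$.

On this event, let $U$ be the upward closure of the rows with weak label 1. Let $U'$ be the complement of the downward closure of the rows with weak label 0. Both sets are upward closed, with $U\subseteq U'$ and $|U|\le2^{M-1}\le|U'|$.

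Repeatedly adding to $U$ a maximal element of $U'\setminus U$ produces an upward closed set of size $2^{M-1}$ between them. Its indicator belongs to $\mathcal G$ and, together with $g$, fits every weak label. ∎
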